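# A Short Correctness Proof for Abstractions of Parametric Timed Games, with an Amended Update Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlsen-Jensen, Petrucci and van de Pol state that the on-the-fly algorithm for Parametric Timed Games computes the same parameters in the limit when its zones are replaced by arbitrary covering zones. We show on a game with five locations that this is false for the algorithm as printed. After one line is amended, in a way that changes nothing on the unreduced graph, the statement holds for every covering abstraction and every fair execution. The proof is one short lemma that bounds an execution from both sides by a sequence of sets independent of the abstraction. It needs no earlier correctness result for the algorithm. The same argument validates the unamended algorithm on finitely branching graphs satisfying a tightness condition. These include abstractions with one zone per location, and finite sequences of inclusion and merge steps with their natural representatives.

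## 1 Introduction

Parametric Timed Games (PTG) [11] ask for which values of some timing constants a controller can force a system into a target location. They extend timed automata [1] with both parameters [2] and an adversary [13]. The on-the-fly semi-algorithm of [11, 7] explores a graph of zones and passes winning information backwards along its edges. This graph is often large or infinite, so one would like to replace it by a coarser one.

Dahlsen-Jensen, Petrucci and van de Pol [9] propose a framework whose only requirement is *coverage*: each zone lies in some abstract zone. Their main result [9, Thm. 1] says that fair executions on the reduced and the original graph converge to the same set, that of the winning parameters. Their proof imports soundness and limit completeness for the original graph from [7]. It then argues both again for the reduced graph, in terms of winning strategies and their distance to the target.

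That argument treats an uncontrollable move as harmless exactly when it ends in a state marked winning at a successor node. The printed algorithm uses a different test, and on reduced graphs the difference matters. The theorem is therefore false as literally stated. We prove it, with coverage as the only requirement on the abstraction, for the test that its proof describes.

**Contributions.**

1. Two small games showing that coverage gives the printed algorithm neither soundness nor completeness (Sec. 3.3).
2. A short proof of the theorem for the amended algorithm, for all covering abstractions, all choices of representatives and all fair executions, on finite or infinite graphs (Sec. 3.4). The original graph is a special case, so one lemma handles both sides of the comparison. Equality of the limits uses neither strategies nor regions. These appear only in the classical identification of the limit with the winning set, which we also prove.
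3. The same conclusion for the printed algorithm on finitely branching *tight* graphs (Sec. 3.5). This covers the seven instantiations of [9], provided representatives follow the inclusion and merge steps, and hulls are taken until one zone per location remains.

**Related work.** The backward iteration that we use, and its analysis through regions, go back to Maler, Pnueli and Sifakis [13]. Cassez et al. [5] obtained an on-the-fly algorithm for timed games from that of Liu and Smolka [12].

Comparing a fair iteration with the synchronous one is a standard idea from the theory of chaotic iteration; see Cousot [6] and Apt [4]. We apply it with a single synchronous sequence that serves all zone graphs of a game. Our lower bound follows the pattern of the completeness inductions in [7, Thm. 3] and [9, Lem. 1], with inclusions between sets in place of strategies. Like [9], it uses the fact that moves from an original zone land in its original successor.

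Zone merging for parametric timed automata comes from [3]. Jensen et al. [10] treat inclusion checking and the location-based abstraction without parameters. Their setting has finite graphs and an ascending chain condition, neither of which is assumed here.

**Outline.** Sec. 2 fixes the model. Sec. 3 recalls the framework and the algorithm, and then gives the counterexamples, the correctness proof and the instantiations. Sec. 4 concludes.

## 2 Preliminaries

A PTG has finite sets of locations, clocks, parameters and transitions, an initial location $\ell_0$, and a set $R$ of target locations. Clocks take values in $\mathbb R_{\ge0}$ and parameters in $\mathbb Q_{\ge0}$.

A *zone* is a finite conjunction of constraints $x\sim e$, $x-y\sim e$ and $e\sim0$. Here $x,y$ are clocks, ${\sim}\in\{<,\le,=,\ge,>\}$, and $e$ is a rational affine term in the parameters. Each location has a zone as its invariant. Each transition has a source, a destination, a zone as its guard, and a set of clocks to reset. The transitions are split into controllable ones $T_c$ and uncontrollable ones $T_u$.

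### 2.1 Semantics of Parametric Timed Games

A *state* is a location with a valuation of clocks and parameters that satisfies its invariant. Let $\mathbb S$ be the set of states, $\mathit{Goal}$ the set of states at locations in $R$, and $\xi_0$ the set of states at $\ell_0$ with all clocks zero. For $Q\subseteq\mathbb S$, let $\mathit{Par}(Q)$ be the set of parameter valuations occurring in $Q\cap\xi_0$.

A *delay* $\delta\ge0$ leads from $s$ to $s+\delta$ by advancing all clocks, provided $s+\delta$ is a state. Invariants are convex, so all intermediate points are then states too. A *move* $s\to^t s'$ between states takes a transition $t$ whose guard holds in $s$ and applies its resets. Neither changes the parameters.

We use the rules of play of [8, Sec. 2.2], in which the environment is never forced to move. In each round the controller proposes a delay $\delta$ followed by a controllable move. The environment may let this happen, or pre-empt it by an uncontrollable move after a delay $\delta'\le\delta$. If the controller proposes nothing, the environment may end the play. A state is *winning* if the controller can force a visit to $\mathit{Goal}$ from it. A parameter valuation is *winning* if it occurs in a winning state of $\xi_0$.

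**Definition 1 (operators).** For $Q\subseteq\mathbb S$, let $\mathit{Succ}(t,Q)$ and $\mathit{Pred}(t,Q)$ be the image and preimage of $Q$ under $\to^t$. Let $Q^\nearrow$ be the set of states reached from $Q$ by a delay, and call $Q$ *time-closed* if $Q^\nearrow=Q$. For $C,U\subseteq\mathbb S$, put

$$\mathit{SafePred}(C,U)=\{s\in\mathbb S\mid \exists\delta\ge0:\ s+\delta\in C\ \text{ and }\ s+\delta'\notin U\text{ for all }\delta'\in[0,\delta]\}.$$

As in [7], these operators return sets of states, so they respect invariants. Directly from the definition, for every time-closed $D$,

$$C\cap D\subseteq C'\ \text{ and }\ U'\cap D\subseteq U\quad\Longrightarrow\quad \mathit{SafePred}(C,U)\cap D\subseteq\mathit{SafePred}(C',U').\tag{1}$$

**Definition 2 (zone graphs).** A *parametric zone graph* (PZG) has an initial node and edges $A\Rightarrow^tB$ labelled by transitions. A node is a location with a zone, identified with the set of states it describes. The *canonical* PZG is generated from $\xi_I=\xi_0^\nearrow$ by the edges $\xi\Rightarrow^t\xi^t:=\mathit{Succ}(t,\xi)^\nearrow$, one for each $t$ leaving the location of $\xi$.

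Thus a canonical node $\xi$ is time-closed, it has finitely many successors, and every $t$-move from $\xi$ ends in $\xi^t$.

## 3 State space reductions

### 3.1 Abstraction framework

**Definition 3 (reduced PZG [9]).** An *abstraction function* $\alpha$ assigns a set of zones to each location, so that every canonical zone at $\ell$ is contained in a member of $\alpha(\ell)$. A *representative map* $\rho$ picks such a member for each canonical node $\xi$, giving a node $\rho(\xi)\supseteq\xi$ at the same location. The *reduced graph* $\mathit{PZG}^\alpha$ has the nodes $\rho(\xi)$, the initial node $\rho(\xi_I)$, and the edges $\rho(\xi)\Rightarrow^t\rho(\xi^t)$.

The canonical PZG is the case $\rho=\mathrm{id}$. Every node of a reduced graph is reachable from the initial one, and it may have several $t$-successors for the same $t$.

### 3.2 The reachability algorithm

Algorithm 1 of [9] keeps a set $\mathit{Win}[A]\subseteq A$ of *marked* states for each node $A$. At the start, $\mathit{WaitingExplore}$ holds the initial node and all other sets are empty. While a waiting set is non-empty, the algorithm makes one of two *calls*.

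**Explore.** Remove a node $A$ from $\mathit{WaitingExplore}$. For each successor $B$, add $A$ to $\mathit{Depends}[B]$, and add $B$ to $\mathit{WaitingExplore}$ if it is unexplored. If the location of $A$ is in $R$, set $\mathit{Win}[A]:=A$ and add $\mathit{Depends}[A]$ to $\mathit{WaitingUpdate}$. Finally add $A$ to $\mathit{WaitingUpdate}$ and declare it explored.

**Update.** Remove a node $A$ from $\mathit{WaitingUpdate}$. Writing $V_t=\bigcup_{A\Rightarrow^tB}\mathit{Win}[B]$, compute

$$\mathit{WinningMove}=\bigcup_{t\in T_c}\mathit{Pred}(t,V_t),$$

$$\mathit{UnCtrl}=\bigcup_{t\in T_u}\ \bigcup_{A\Rightarrow^tB}\mathit{Pred}(t,\,B\setminus\mathit{Win}[B]),\tag{2}$$

$$\mathit{NewWin}=\mathit{SafePred}(\mathit{Win}[A]\cup\mathit{WinningMove},\ \mathit{UnCtrl})\cap A.$$

Add $\mathit{NewWin}$ to $\mathit{Win}[A]$. If $\mathit{Win}[A]$ has grown, add $\mathit{Depends}[A]$ to $\mathit{WaitingUpdate}$.

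We call this the *printed* algorithm. As in the text and proof of [9], its current *answer* is read at the initial node: it is $\mathit{Par}(\mathit{Win}[\rho(\xi_I)])$. Marked sets and answers only grow, and the *limit* of an execution is the union of its answers.

An execution is *fair* if each node placed in a waiting set is later removed from it. Terminating executions are fair, and a fair execution explores every node. "Eventually" means after finitely many calls.

*Remark 1 (scheduling).* In a fair execution, suppose that each of finitely many inclusions $Q\subseteq\mathit{Win}[B]$, with $B$ a successor of $A$, eventually holds. Then $A$ is updated at a time when all of them hold. Indeed, take the first call after which $A$ is explored and they all hold. This call either explores $A$ or enlarges some $\mathit{Win}[B]$ with $A\in\mathit{Depends}[B]$. In both cases it leaves $A$ in $\mathit{WaitingUpdate}$.

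### 3.3 Why one line must change

*Example 1 (a losing parameter is reported).* Take one parameter $p$, one clock that is never tested or reset, trivial invariants, and $R=\{\mathit{goal}\}$. The transitions are

$$\ell_0\xrightarrow{\ p\le1\ }\ell_1,\qquad \ell_0\xrightarrow{\ p\ge2\ }\ell_1,\qquad \ell_1\to\ell_2,\qquad \ell_2\to\mathit{goal},\qquad \ell_2\dashrightarrow\mathit{sink},$$

and only the last is uncontrollable. Choose $\alpha$ as follows.

| location | canonical zones | abstract zones |
|---|---|---|
| $\ell_0$ | $\top$ | $\top$ |
| $\ell_1$ | $p\le1$; $\ p\ge2$ | $\top$ |
| $\ell_2$ | $p\le1$; $\ p\ge2$ | $p\le1$; $\ p\ge1$ |
| $\mathit{goal}$ | $p\le1$; $\ p\ge2$ | $\top$ |
| $\mathit{sink}$ | $p\le1$; $\ p\ge2$ | $p\le1$; $\ p\ge2$ |

Each canonical zone lies in exactly one abstract zone, so coverage holds and $\rho$ is forced. Both graphs are finite and acyclic, and all executions terminate.

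The environment can always move from $\ell_2$ to $\mathit{sink}$. On the canonical graph nothing is marked at $\ell_2$, and the output is $\emptyset$.

In the reduced graph, the successors of $(\ell_2,p\ge1)$ are $(\mathit{goal},\top)$ and $(\mathit{sink},p\ge2)$. At this node $\mathit{WinningMove}$ becomes $\top$, while (2) gives only $p\ge2$. So $1\le p<2$ is marked there, and then at its predecessor $(\ell_1,\top)$. Through the guard $p\le1$, the value $p=1$ is marked at $\ell_0$. The output is $\{p=1\}$, contradicting Thm. 1 and Lem. 1 of [9].

*Example 2 (a winning parameter is missed).* In Example 1, delete $\mathit{sink}$, make $\ell_1\to\ell_2$ uncontrollable, and add an unguarded controllable transition $\ell_1\to\mathit{goal}$. Let $\alpha$ keep the two canonical zones at $\mathit{goal}$. The canonical output is $p\le1\vee p\ge2$.

At $(\ell_2,p\ge1)$ only $p\ge2$ is now marked. Hence (2) at $(\ell_1,\top)$ always contains $1\le p<2$. The reduced output is $p<1\vee p\ge2$.

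So (2) overlooks a move that lands in no successor node. It also objects to a move that is marked in one successor but unmarked in another. One change removes both defects.

**Definition 4 (amended algorithm).** The *amended* algorithm replaces (2) by

$$\mathit{UnCtrl}=\bigcup_{t\in T_u}\mathit{Pred}(t,\ \mathbb S\setminus V_t).\tag{3}$$

Rule (3) enforces what condition (ii) in the soundness part of [9, Lem. 1] asserts of the algorithm. It needs the same operations on zones as (2).

*Remark 2 (the canonical graph is unaffected).* A $t$-move from a canonical node $\xi$ ends in its only $t$-successor $\xi^t$. Hence (2) and (3) agree on $\xi$, and by (1) they give the same $\mathit{NewWin}$. On the canonical PZG the two algorithms therefore have the same executions.

### 3.4 Correctness of the abstractions

We compare executions with the backward iteration on concrete states. Let $W_0=\emptyset$ and

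$$W_{n+1}=\mathit{Goal}\cup\mathit{SafePred}(C_n,U_n),\quad\text{where}\quad C_n=\bigcup_{t\in T_c}\mathit{Pred}(t,W_n),\quad U_n=\bigcup_{t\in T_u}\mathit{Pred}(t,\mathbb S\setminus W_n).$$

By induction and (1) with $D=\mathbb S$, the sets $W_n$ increase. Moreover,

$$\mathit{SafePred}(W_n\cup C_n,\,U_n)\subseteq W_{n+1},\tag{4}$$

since a delay that avoids $U_n$ and ends in $W_n\subseteq W_{n+1}$ either lies in $\mathit{Goal}$ or can be prolonged to $C_n$ while still avoiding $U_n$.

**Lemma 1 (two-sided bound).** *In a fair execution of the amended algorithm on any reduced graph:*

*(a) after $k$ calls, $\mathit{Win}[A]\subseteq W_k$ for every node $A$;*

*(b) for every $n$ and every canonical node $\xi$, eventually $W_n\cap\xi\subseteq\mathit{Win}[\rho(\xi)]$.*

*Proof.* Both parts are inductions with trivial base cases.

(a) Consider call $k+1$. An exploration marks only states of $\mathit{Goal}\subseteq W_{k+1}$. In an update, $\mathit{Win}[A]$ and all $V_t$ lie in $W_k$. So $\mathit{WinningMove}\subseteq C_k$ and $U_k\subseteq\mathit{UnCtrl}$, and $\mathit{NewWin}\subseteq W_{k+1}$ by (1) and (4).

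(b) Assume the claim for $n$, and let $A=\rho(\xi)\supseteq\xi$. At a target location, exploring $A$ marks all of $\xi$. Otherwise, by Remark 1, $A$ is updated at a time when

$$W_n\cap\xi^t\subseteq\mathit{Win}[\rho(\xi^t)]\subseteq V_t$$

for each of the finitely many successors $\xi^t$. At that time, every $t$-move from $\xi$ that ends in $W_n$ ends in $V_t$. Hence $C_n\cap\xi\subseteq\mathit{WinningMove}$ and $\mathit{UnCtrl}\cap\xi\subseteq U_n$. Now (1) with $D=\xi$ gives $W_{n+1}\cap\xi\subseteq\mathit{NewWin}$. ∎

Lemma 1 already makes the limit independent of the abstraction. To identify the limit we use a classical fact about timed games [13], which involves neither zone graphs nor the algorithm.

Its proof needs only the region construction of Alur and Dill [1]. *The states of a timed automaton with rational constants split into finitely many regions, each within one location. Two states of a region pass through the same sequence of regions as time elapses, enable the same transitions, and are taken by each of these to a common region.*

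For diagonal constraints $x-y\sim c$, take the clock bounds to be at least every $|c|$, and split the regions by the truth values of these constraints. The properties above persist. A delay preserves such a constraint, and a reset either preserves it or turns it into a constraint on at most one clock.

**Lemma 2 (winning states).** *A state is winning if and only if it lies in some $W_n$. A memoryless strategy suffices.*

*Proof.* At $s\in W_{n+1}\setminus(W_n\cup\mathit{Goal})$, let the controller propose a delay and a move witnessing $s\in\mathit{SafePred}(C_n,U_n)$. Pre-empted or not, the round ends in $W_n$. So this memoryless strategy reaches $\mathit{Goal}$.

Conversely, fix a parameter valuation and restrict all sets to it. This gives a timed automaton with rational constants. Unions of regions include $\mathit{Goal}$ and are closed under Boolean operations, $\mathit{Pred}$ and $\mathit{SafePred}$. So each $W_n$ is such a union, and $W_{N+1}=W_N$ for some $N$. From a state outside $W_N$, every proposal then either ends outside $W_N$ or meets $U_N$ during its delay. In both cases the environment can end the round outside $W_N\supseteq\mathit{Goal}$. No state outside $W_N$ is therefore winning. ∎

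**Theorem 1 (correctness under coverage, amended algorithm).** *Let $\alpha$ be any abstraction function and $\rho$ any representative map. Take a fair execution of the amended algorithm on $\mathit{PZG}^\alpha$, and a fair execution of either algorithm on the canonical PZG.*

*Both have the set of winning parameter valuations as their limit. In particular, each winning valuation is eventually reported, even if the graphs are infinite. If one execution terminates, the answer of the other equals its output from some call onwards.*

*Proof.* By Remark 2, Lemma 1 applies to both executions, with $\rho=\mathrm{id}$ for the second. Since $\xi_0\subseteq\xi_I$, in each of them the answer after $k$ calls lies in $\mathit{Par}(W_k)$, and the answer eventually contains any given $\mathit{Par}(W_n)$. Thus every answer of one execution is contained in some answer of the other, which gives the last claim. Both limits equal $\bigcup_n\mathit{Par}(W_n)$, and by Lemma 2 this is the set of winning valuations. ∎

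*Remark 3 (consequence).* By Lemmas 1 and 2, the states of $\xi$ eventually marked at $\rho(\xi)$ are exactly the winning states of $\xi$. This is the zone correspondence of [9, Lem. 1], for the amended algorithm.

### 3.5 Instantiations that need no amendment

We now return to rule (2). The *core* of a node $A$ is $K(A)=\bigcup\{\xi\mid\rho(\xi)=A\}$. It is a time-closed subset of $A$, and every $t$-move from $K(A)$ ends in the core of some $t$-successor of $A$. In both counterexamples such a move also lands in a second successor, outside its core. It is enough to exclude this.

**Definition 5 (tight graph).** A reduced graph is *tight* if $\mathit{Succ}(t,K(A))\cap B\subseteq K(B)$ for every edge $A\Rightarrow^tB$.

We also assume finite branching, which the loop over successors in Explore needs in order to finish.

**Theorem 2 (correctness on tight graphs, printed algorithm).** *If $\mathit{PZG}^\alpha$ is tight and finitely branching, the conclusions of Theorem 1 hold for the printed algorithm.*

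*Proof.* We repeat Lemma 1 on cores. For a move $s\to^ts'$ with $s\in K(A)$, we have:

$(*)$ some $t$-successor of $A$ contains $s'$, and each one that does has $s'$ in its core.

(a) *After $k$ calls, $\mathit{Win}[A]\cap K(A)\subseteq W_k$ for all $A$.* Only an update needs checking. If $s'\notin W_k$, then by $(*)$ and induction $s'$ lies in some $t$-successor and is marked in none. So $\mathit{WinningMove}\cap K(A)\subseteq C_k$ and $U_k\cap K(A)\subseteq\mathit{UnCtrl}$. By (1) with $D=K(A)$ and (4), $\mathit{NewWin}\cap K(A)\subseteq W_{k+1}$.

(b) *For all $n$ and $A$, eventually $W_n\cap K(A)\subseteq\mathit{Win}[A]$.* Only non-target nodes need checking. By induction and Remark 1, $A$ is updated when the inclusion for $n$ holds at each of its finitely many successors. If $s'\in W_n$, then by $(*)$ it lies in some $t$-successor and is marked in every one that contains it. So $C_n\cap K(A)\subseteq\mathit{WinningMove}$ and $\mathit{UnCtrl}\cap K(A)\subseteq U_n$. By (1), $W_{n+1}\cap K(A)\subseteq\mathit{NewWin}$.

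As $\xi_0\subseteq K(\rho(\xi_I))$, the answers obey the two bounds used in the proof of Theorem 1. ∎

In [9], an *inclusion step* removes a zone contained in another, and a *merge step* replaces two zones by their union when it is convex. We say that $\rho$ *follows* such steps if it starts as the identity, and each step redirects the nodes represented by a removed zone to the zone that absorbs it.

**Corollary 1.** *The conclusions of Theorem 1 hold for the printed algorithm in each of these cases:*

1. *$\alpha$ has at most one zone per location. This includes the location-based abstraction, and the convex, octagonal and box hulls of all zones at each location.*
2. *$\alpha$ arises from the canonical zones by finitely many inclusion steps, in either direction, and merge steps, and $\rho$ follows these steps.*

*Proof.* In case 1, a node has at most one $t$-successor, so all $t$-moves from its core end in the core of that successor. In case 2, each step preserves the property that every node is the union of the finitely many canonical nodes it represents. Hence $K(B)=B$ for all $B$. In both cases the graph is tight and finitely branching. ∎

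## 4 Conclusion

With the amended update rule, every fair execution on every covering abstraction is bounded from both sides by the same backward iteration. This gives the correctness theorem of [9] without a separate theory for the canonical graph. With the printed rule, coverage is insufficient, but the same argument works on tight, finitely branching graphs.

Our counterexamples concern the formal definitions of [9]. We make no claim about its implementation or experiments. Combinations of abstractions that leave several overlapping over-approximations at one location need not be tight, and for these rule (3) guarantees correctness from coverage alone.
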